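# Conservative Confidence Composition for Any Formula and Any Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verified system is safe when a propositional formula over its assumptions holds, and each assumption can be watched by a calibrated confidence monitor. Existing guarantees for composing such monitors cover a conjunction of two and rely on conditional independence. We remove both restrictions. For every formula and any number of monitors, we construct a composite that is never overconfident, however the assumptions and monitors depend on each other. At all alarm thresholds at once, its cost is within a factor $e+1$ of the minimax cost. The construction needs no joint data. Given the joint distribution of the monitor outputs, but no joint labels, the factor is $e$, which is optimal already for a conjunction of two. An online version attains $e$, up to additive errors, on arbitrary closed-loop runs without observing any assumption. In contrast, every fixed conservative function for a conjunction is trivial, and deterministic functions built without joint data can lose a factor linear in the number of monitors.

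## 1 Introduction

Safety proofs for autonomous systems rest on assumptions about dynamics, sensing, and initial states. Ruchkin et al. [15] proposed to track these assumptions at run time. In their CoCo framework, each assumption has its own confidence monitor, and a composition function turns the monitor outputs into a confidence that the proof applies. The appeal is modularity: monitors can be built separately, without labeled examples of combined faults.

The central problem of [15] is to find, for a given formula, a composition function with bounded calibration and conservatism errors. That paper gives bounds for a conjunction of two assumptions under conditional independence hypotheses. It leaves open larger formulas, other dependencies, the best function for a conjunction, and conservative composition without joint data. Checking its hypotheses would also take the joint labels that modularity is meant to avoid.

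Without such hypotheses, the usual functions fail badly. Consider a conjunction of 100 assumptions. Each monitor normally outputs 1, and with probability $10^{-4}$ it raises a flag by outputting 0.99. Suppose that harmless disturbances raise all flags together, while a real violation raises only its own. Every monitor can be perfectly calibrated, and yet the conjunction is false *whenever* the product of the outputs is 0.99.

A coin repairs this example. Report 0.99 if some flag is raised or if an independent coin of bias 1% lands heads, and report 1 otherwise. Violations have probability at most $10^{-4}$, and the report 0.99 has probability at least $10^{-2}$. The report is therefore justified under every dependence, and it is made at most 2% of the time.

We show that such a repair exists for every formula and all monitors, at a constant price. The price compares the alarms and missed violations of one composite with those of the minimax alarm rule, which is tuned separately for each threshold and need not be calibrated.

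This paper makes four contributions:

- Conservative composition for every formula under arbitrary dependence, at price $e+1$ without joint data and $e$ with the joint distribution of the outputs (Theorem 3, the main result).
- A closed form for the minimax cost of every monotone formula, and an exactly optimal alarm rule for conjunctions (Theorem 1, Corollary 2).
- An online composition that needs neither prior data nor labels (Theorem 4).
- Proofs that the constant $e$, the use of distributional information, and the randomization are necessary (Theorems 6 and 7).

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 presents the constructions, and Section 5 evaluates how far they can be improved. Section 6 concludes. The longer proofs are in the appendix.

## 2 Background

### 2.1 Assumptions and Monitors

The variables $A_1,\dots,A_n\in\{0,1\}$ indicate which assumptions hold. A nonconstant formula $\psi:\{0,1\}^n\to\{0,1\}$ determines whether the verification applies. We write $A_\psi=\psi(A)$, and we write $F$ both for the *violation* $\psi(A)=0$ and for its indicator.

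Monitor $M_i$ takes values in a finite set $\mathcal M_i\subset[0,1]$, and $\mathcal M=\prod_i\mathcal M_i$. Its *profile* is the law of $(A_i,M_i)$, which is what its own validation data describe. Its *risk* is $R_i=\Pr(A_i=0\mid M_i)$. The monitor is *calibrated* if $R_i=1-M_i$, in which case the profile amounts to the histogram of its outputs.

**Definition 1 (Knowledge set).** A *world* is a joint law $P$ of $(A,M)$. A *knowledge set* $\mathcal W$ is a nonempty polytope of worlds.

Two knowledge sets are central:

- $\mathcal W_{\rm mod}$ consists of all worlds with given profiles. It describes fully modular development.
- $\mathcal W_\mu\subseteq\mathcal W_{\rm mod}$ also fixes the law $\mu$ of $M$, which can be observed without labels.

Other polytopes express confidence intervals for the profiles, bounds on calibration errors, a known joint law of the assumptions, or a monitor that is calibrated only when other assumptions hold.

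### 2.2 Conservatism and Its Price

A *composition function* $C$ maps $M$, and possibly independent coins, to a confidence $M_C\in[0,1]$. We call $R=1-M_C$ the *reported risk*.

**Definition 2 (Conservative composition).** $C$ is *conservative on* $\mathcal W$ if $P(F\mid R)\le R$ almost surely for every $P\in\mathcal W$.

This is the requirement $CCE(M_C,A_\psi)\le0$ of [15], imposed in every world. The constant $M_C=0$ satisfies it, so we must also measure usefulness.

A *test* $s:\mathcal M\to[0,1]$ passes with probability $s(M)$ and alarms otherwise. As in classification with rejection [6], a missed violation costs 1 and an alarm costs $\alpha\in(0,1]$. The minimax cost is

$$\mathrm{OPT}(\alpha)=\min_s\max_{P\in\mathcal W}\ \mathbb E_P\big[s(M)F+\alpha(1-s(M))\big].$$

The minimum and maximum commute by the minimax theorem. We write $\mathrm{OPT}_{\rm mod}$ and $\mathrm{OPT}_\mu$ for the two central knowledge sets.

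A user of $C$ alarms when $R>\alpha$. If $C$ is conservative, the user's cost is

$$P(F,\,R\le\alpha)+\alpha P(R>\alpha)\le\mathbb E_P\min(R,\alpha).$$

The right side is the cost that the reports themselves certify.

**Definition 3 (Price).** A conservative composition has *price at most* $\kappa$ on $\mathcal W$ if

$$\mathbb E_P\min(R,\alpha)\le\kappa\,\mathrm{OPT}(\alpha)\qquad\text{for all }P\in\mathcal W\text{ and all }\alpha\in(0,1].$$

## 3 Related Work

The closest work is [15]. Besides its independence hypotheses, its conservatism bound for the product equals $1/4$ even for two perfectly calibrated monitors. Loss of calibration under combination is known for forecast pools [14] and for modular robots [2]. Conservative calibration of one classifier is studied in [1], and calibration relative to a set of distributions in [10].

Hailperin [12] gave the sharp linear programming bounds on the probability of a formula with given marginals. They have been used to certify the reliability of agent pipelines [3]. These bounds are unconditional. They cannot simply be applied to the current monitor outputs, because one monitor may carry information about the errors of another. Merging p-values under arbitrary dependence [17] is similar in spirit, but it controls a tail probability rather than the error rate conditional on the report.

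Minimax decisions from partially understood forecasts are studied in [8, 11, 13]. De Oliveira, Ishii, and Lin [8] treat unknown correlation between sources. For two states and two actions they show that a single best source suffices, and the disjunctive case of Theorem 1 is a counterpart of this fact. Guo, Li, and Mu [11] define the analogue of $\mathrm{OPT}_\mu$ for forecasts of one common event. They compute it by duality and learn it without labels from stochastic forecasts. These works optimize an action for a given decision problem. We need one confidence that is conservative in every world and serves all alarm costs.

Our constructions borrow two techniques. The first is the randomly shifted geometric sequence from online bidding, whose ratio $e$ was proved optimal by Chrobak et al. [7]. Our lower bound extends their dual argument from intervals to rectangles. The second is approachability [4], implemented with exponential weights [9]. The aim of serving every trade-off parameter with one decomposition also appears in the theory of $K$-divisibility [5].

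## 4 Conservative Composition Framework

**Problem (Conservative Composition).** Given $\psi$ and $\mathcal W$, find a conservative composition whose price is bounded independently of the formula and the monitors.

We proceed in three steps:

1. Find tests whose misses and alarms are bounded separately (Section 4.1).
2. Arrange the tests in a ladder, and give every rung enough probability to absorb its misses (Section 4.2).
3. Replace design-time knowledge with run-time observation (Section 4.3).

Section 4.4 transfers the bounds to safety.

### 4.1 Optimal Tests

Let $\mathrm{miss}(s)=\max_{P\in\mathcal W}\mathbb E_P[sF]$ and $\mathrm{alarm}(s)=\max_{P\in\mathcal W}\mathbb E_P[1-s]$. These maxima may occur in different worlds. For the central knowledge sets, nothing is lost by taking them separately.

**Lemma 1 (Separation of misses and alarms).** On $\mathcal W_\mu$ and on $\mathcal W_{\rm mod}$, for every formula,

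$$\mathrm{OPT}(\alpha)=\min_s\big[\mathrm{miss}(s)+\alpha\,\mathrm{alarm}(s)\big].$$

*Proof.* See Appendix A. ∎

For monotone formulas, the optimal tests are explicit. Call $S\subseteq[n]$ a *cut set* if violating the assumptions in $S$ falsifies $\psi$. Let $W_\psi$ consist of the vectors $w\ge0$ with $\sum_{i\in S}w_i\ge1$ for every cut set $S$.

**Theorem 1 (Minimax cost of a monotone formula).** If $\psi$ is nondecreasing, then

$$\mathrm{OPT}_{\rm mod}(\alpha)=\min\Big\{\alpha,\ \min_{w\in W_\psi}\sum_i w_i\,\mathbb E\min(R_i,\alpha)\Big\}.$$

This cost is attained either by always alarming or by alarming with probability $\min\{1,\sum_{i:R_i>\alpha}w_i\}$ for a minimizing $w$.

*Proof.* See Appendix B. ∎

Up to the cap $\alpha$, the costs of the monitors add in a conjunction, and the smallest one prevails in a disjunction. After division by $\alpha$, the formula is Hailperin's bound evaluated at the numbers $\mathbb E\min(1,R_i/\alpha)$. Each of these is one minus a net benefit in the sense of [16]. Thus net benefits obey the classical probability bounds exactly, although monitor outputs do not.

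**Corollary 2 (Best alarm rule for a conjunction).** Let $\psi$ be a conjunction with calibrated monitors. Put $\alpha^*=\inf\{\alpha\in(0,1]:\sum_i\mathbb E\min(R_i,\alpha)\le\alpha\}$, with $\inf\emptyset=1$, and let

$$M_C=\min(M_1,\dots,M_n,\,1-\alpha^*).$$

For every $\alpha\in(0,1)$, alarming when $M_C<1-\alpha$ attains $\mathrm{OPT}_{\rm mod}(\alpha)$.

*Proof.* The function $\sum_i\mathbb E\min(1,R_i/\alpha)$ is continuous and nonincreasing in $\alpha$. For $\alpha<\alpha^*$, it exceeds 1 and the rule always alarms. For $\alpha\ge\alpha^*$, it is at most 1 and the rule is the test of Theorem 1 with $w=(1,\dots,1)$. ∎

The capped minimum makes minimax decisions, but its values need not be conservative, as the introductory example shows. We address this next.

### 4.2 Ladder Composition

A *rated test* is a triple $(s,c,d)$ with $\mathrm{miss}(s)\le c$ and $\mathrm{alarm}(s)\le d\le1$. A *menu* is a finite set of rated tests that includes the constant tests $(0,0,1)$ and $(1,1,0)$. Convex combinations of rated tests are rated tests.

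Given a menu, let $u(x)$ be the largest value of $1-d$ among its convex combinations with $c\le x$. The function $u$ is concave, nondecreasing, and piecewise linear, with $u(1)=1$. Tests attaining it are obtained by interpolating between its breakpoints.

Let $\eta$ be the least positive rating $c$ on the menu. Draw $U$ uniformly from $[0,1)$ and set

$$c_0=0,\qquad c_j=\eta e^{j-1+U}\ \ (j\ge1),\qquad u_j=u(c_j),\qquad \Delta_j=u_j-u_{j-1},$$

with $u_{-1}=0$. The *ladder* has rungs $0,\dots,h$, where $h$ is the first index with $u_h=1$. Thus $h\le\lceil\ln(1/\eta)\rceil+1$, and concavity gives $\Delta_j>0$ for $1\le j\le h$.

Rung $j$ runs a test $s_j$ attaining $u(c_j)$. Let $Q_j$ be the event that this test passes. Given $U$, in every world,

$$P(Q_j)\ge u_j,\qquad P(Q_j\cap F)\le c_j. \tag{1}$$

We define two composition functions, conditionally on $U$. Each selects a rung $L$ and reports $R=\min(1,\beta_L)$, where $\beta_0=0$. On the null event that no rung is selected, it reports $R=1$.

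**Thinned ladder.** Suppose that all worlds share the law $\mu$ of $M$. Visit the rungs in increasing order. If none has been selected and $Q_j$ occurs, select $j$ with the probability that makes $P(L=j)=\Delta_j$. This is possible because $P(Q_j)\ge u_j$ and the earlier rungs take total probability $u_{j-1}$. The required probability is determined by $\mu$. For $j\ge1$, set

$$\beta_j=c_j/\Delta_j.$$

**Padded ladder.** If $\mu$ is unknown, some world may send nothing but violations to a rung. We therefore skip the lower rungs at random. Fix $\gamma\ge1$ and draw an independent starting rung $J$ with $\Pr(J\le j)=u_j^\gamma$. Let $L$ be the first $j\ge J$ for which $Q_j$ occurs. For $j\ge1$, set

$$\beta_j=\frac{c_j}{u_j\big(1-(u_{j-1}/u_j)^\gamma\big)}.$$

**Lemma 2 (Ladder bounds).** Both ladders are conservative. For every world, every $\alpha$, and every $(s,c,d)$ on the menu,

$$\mathbb E_P\min(R,\alpha)\le\begin{cases}e\,c+\alpha d&\text{(thinned)},\\ e(1+1/\gamma)\,c+(1+\gamma)\,\alpha d&\text{(padded)}.\end{cases}$$

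*Proof.* See Appendix C. ∎

**Theorem 3 (Conservative composition at a constant price).** For every $n$, every formula, and all profiles, there is a conservative composition with price at most

1. $e$ on $\mathcal W_\mu$;
2. $e+1$ on $\mathcal W_{\rm mod}$;
3. $(1+\sqrt e)^2<7.02$ on an arbitrary knowledge set.

*Proof.* Since $\mathcal W$ is a polytope, the pairs $(c,d)\in[0,1]^2$ that rate some test form a polygon. Put a test for each vertex on the menu. The bounds of Lemma 2 are linear in $(c,d)$, so they hold with $c=\mathrm{miss}(s)$ and $d=\mathrm{alarm}(s)$ for every test $s$.

For part 1, use the thinned ladder and Lemma 1. For part 2, use the padded ladder with $\gamma=e$. Both coefficients are then $e+1$, and Lemma 1 applies again.

For part 3, a minimax test has $\mathrm{miss}(s)\le\mathrm{OPT}(\alpha)$ and $\alpha\,\mathrm{alarm}(s)\le\mathrm{OPT}(\alpha)$. With $\gamma=\sqrt e$, the two coefficients sum to $(1+\sqrt e)^2$. ∎

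Conservatism needs only valid ratings, not optimal ones. In particular, ratings computed from separate validation sets give a conservative composite whenever their confidence bounds hold.

### 4.3 Composition Without Prior Data

We now drop the profiles and the assumption of a fixed distribution. A run has $T=BN$ steps, divided into $B$ epochs of length $N$. At step $t$, the environment chooses $(a_t,m_t)$ in any way that depends on the past, including earlier reports. The composer sees only $m_t$ and draws a risk $R_t$ from the grid $\Lambda=\{1/k,2/k,\dots,1\}$. Let $F_t=1-\psi(a_t)$.

Define the mean per-epoch calibration error of monitor $i$ and the overconfidence of the composite by

$$\varepsilon_i=\frac1T\sum_{\text{epochs }b}\ \sum_{v\in\mathcal M_i}\Big|\sum_{t\in b:\,m_{t,i}=v}(a_{t,i}-v)\Big|,\qquad \mathrm{OE}=\frac1T\sum_{\rho\in\Lambda}\Big(\sum_{t:\,R_t=\rho}(F_t-\rho)\Big)_+ .$$

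Let $\hat\mu$ be the empirical law of $m_1,\dots,m_T$. The benchmark $\mathrm{OPT}_{\hat\mu}$ refers to calibrated monitors with this law.

**Theorem 4 (Label-free online composition).** Let $k\ge2$, $\ell=\lceil\ln k\rceil+1$, and $K=\max_i|\mathcal M_i|$. There is a number $B_0$, polynomial in $n$, $K$, and $k$, with the following property. For every formula, every $B\ge B_0$, and every $N$, there is a composer that, against every environment and with probability at least $1-e^{-T/k^2}$, satisfies

$$\mathrm{OE}\le\ell\sum_i\varepsilon_i+\frac2k,\qquad \frac1T\sum_t\min(R_t,\alpha)\le e\,\mathrm{OPT}_{\hat\mu}(\alpha)+\frac{10}k\quad\text{for all }\alpha.$$

*Proof.* See Appendix D. ∎

If each monitor is calibrated conditionally on the past, a second-moment bound gives $\mathbb E\varepsilon_i\le\sqrt{K/N}$. Both additive errors can then be made arbitrarily small. Calibration is measured here within epochs, whereas the impossibility result for arbitrary forecast sequences in [11] assumes it only over the whole run.

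### 4.4 End-to-End Bounds

Let $\Phi$ be the safety event, and let $ECE(M_C,\Phi)=\mathbb E|\Pr(\Phi\mid M_C)-M_C|$. Put $\bar p=\max_{P\in\mathcal W}P(F)$, which equals $\mathrm{OPT}(1)$.

**Corollary 5 (End-to-end bounds).** Suppose that $A_\psi$ implies $\Phi$, the true world lies in $\mathcal W$, and $C$ is conservative with price at most $\kappa$. Then $\Pr(\Phi\mid M_C)\ge M_C$ almost surely, and $ECE(M_C,\Phi)\le\kappa\bar p$.

*Proof.* We have $\Pr(\neg\Phi\mid R)\le\Pr(F\mid R)\le R$. Hence $ECE=\mathbb ER-\Pr(\neg\Phi)\le\kappa\,\mathrm{OPT}(1)$. ∎

The order $\bar p$ cannot be improved in general. Take $\Phi=A_\psi$ and a conjunction of $n\ge2$ constant monitors with risk $r\le1/n$. Then $P(F)$ can equal $r$ or $nr=\bar p$ while the law of $M_C$ stays the same. One of these two worlds has $ECE\ge\bar p/4$.

## 5 Evaluation

Our evaluation is analytical. We ask whether the constant can be lowered and whether simpler composition functions would suffice.

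### 5.1 Optimality of the Constant

**Theorem 6 (The price $e$ is necessary).** For every $\kappa<e$, there are two calibrated monitors and a joint output law $\mu$ such that no conservative composition for $A_1\wedge A_2$ has price at most $\kappa$, either on $\mathcal W_\mu$ or on $\mathcal W_{\rm mod}$. Nor can $\kappa$ replace $e$ in Theorem 4.

*Proof.* See Appendix E. ∎

When $\mu$ is known, the worst-case price is therefore exactly $e$. No formula has a higher worst-case price than the binary conjunction studied in [15].

### 5.2 Simpler Composition Functions

**Theorem 7 (Profiles and coins are necessary).** Let $\psi=A_1\wedge\dots\wedge A_n$ with $n\ge2$.

1. If a fixed composition function on $[0,1]^n$, randomized or not, is conservative for all calibrated monitors, then it outputs 0 almost surely on every input except $(1,\dots,1)$.
2. For some calibrated monitors, every deterministic conservative composition on $\mathcal W_{\rm mod}$ has price greater than $n-1$.

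*Proof.* See Appendix F. ∎

Part 1 rules out the product, all of its powers, and the union bound $\max\{0,1-\sum_i(1-M_i)\}$.

## 6 Discussion and Conclusion

Conservative confidence can be composed through any formula without independence and without joint labels. It suffices to know each monitor's profile and to use coins. The resulting cost is within a small constant of minimax at every threshold.

These guarantees have limits. They average over the coins, so a report must not be redrawn until it is favorable. The benchmark is a worst case, which credits redundancy only as far as the knowledge set supports it. The linear programs can be exponentially large in $n$, and we claim no bound on running time. We have not run the constructions on the case studies of [15]. Finally, the exact worst-case price on $\mathcal W_{\rm mod}$ remains open between $e$ and $e+1$.

## References

[1] M.-L. Allikivi, J. Järve, M. Kull. Cautious calibration in binary classification. arXiv:2408.05120, 2024.

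[2] R. Baral. Marginal calibration does not compose: Hidden dependence in modular robot navigation. arXiv:2609.23731, 2026.

[3] V. P. Bhardwaj, G. Singh, A. P. Bhardwaj. Agent behavioral contracts II: Certifying compositional reliability without assuming independence. arXiv:2608.12895, 2026.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[5] Yu. Brudnyi, N. Krugljak. *Interpolation Functors and Interpolation Spaces I.* North-Holland, 1991.

[6] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory* 16, 1970.

[7] M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Oblivious medians via online bidding. *LATIN*, 2006. arXiv:cs/0504103.

[8] H. de Oliveira, Y. Ishii, X. Lin. Robust aggregation of correlated information. arXiv:2106.00088.

[9] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55, 1997.

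[10] P. D. Grünwald, J. Y. Halpern. Making decisions using sets of probabilities: Updating, time consistency, and calibration. *J. Artif. Intell. Res.* 42, 2011.

[11] X. Guo, Y. Li, Y. Mu. Robust aggregation of calibrated forecasts. arXiv:2606.31020, 2026.

[12] T. Hailperin. Best possible inequalities for the probability of a logical function of events. *Amer. Math. Monthly* 72, 1965.

[13] S. Kiyani, H. Hassani, G. Pappas, A. Roth. Robust decision making with partially calibrated forecasts. arXiv:2510.23471, 2025.

[14] R. Ranjan, T. Gneiting. Combining probability forecasts. *J. R. Stat. Soc. B* 72, 2010.

[15] I. Ruchkin, M. Cleaveland, R. Ivanov, P. Lu, T. Carpenter, O. Sokolsky, I. Lee. Confidence composition for monitors of verification assumptions. *ICCPS*, 2022. arXiv:2111.03782.

[16] A. J. Vickers, E. B. Elkin. Decision curve analysis: A novel method for evaluating prediction models. *Med. Decis. Making* 26, 2006.

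[17] V. Vovk, R. Wang. Combining p-values via averaging. *Biometrika* 107, 2020.

# Appendix

## A Proof of Lemma 1

A *charge* is a function $g(a,m)=\sum_i g_i(a_i,m_i)$ with given components $g_i\ge0$. Its mean $\langle g\rangle=\mathbb E\,g(A,M)$ depends only on the profiles. It *covers* a test $s$ if $s(m)\le g(a,m)$ whenever $\psi(a)=0$, and then $\mathrm{miss}(s)\le\langle g\rangle$. The largest test covered by $g$ is

$$s_g(m)=\min\Big\{1,\ \min_{a:\psi(a)=0}g(a,m)\Big\}.$$

Let $\mathcal G$ be the set of charges with all $g_i\le1$. We claim that

$$\mathrm{OPT}_\mu(\alpha)=\min_{g\in\mathcal G}\big[\langle g\rangle+\alpha\,\mathbb E_\mu(1-s_g)\big]. \tag{2}$$

The inequality $\le$ follows by using the test $s_g$. For the converse, let $s$ be a minimax test. The value $\mathrm{miss}(s)$ is that of a feasible, bounded linear program in $P$ with prescribed marginals. By duality, there are real functions $f(m)$ and $g_i(a_i,m_i)$ such that

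$$f(m)+g(a,m)\ge s(m)(1-\psi(a))\ \text{ for all }a,m,\qquad \mathbb E_\mu f+\langle g\rangle=\mathrm{miss}(s).$$

For each $i$, subtract $\min_{a_i}g_i(a_i,m_i)$ from $g_i$ and add it to $f$. Now $g_i\ge0$. For each $m$, some $a$ has $g(a,m)=0$, so $f\ge0$. Moreover $s_g\ge s-f$. Truncating each $g_i$ at 1 leaves $s_g$ unchanged and does not increase $\langle g\rangle$. Since $\alpha\le1$,

$$\langle g\rangle+\alpha\mathbb E_\mu(1-s_g)\le\langle g\rangle+\mathbb E_\mu f+\alpha\mathbb E_\mu(1-s)\le\mathrm{OPT}_\mu(\alpha).$$

This proves (2), and the lemma for $\mathcal W_\mu$ follows.

The max–min form of OPT gives $\mathrm{OPT}_{\rm mod}=\max_\mu\mathrm{OPT}_\mu$, where $\mu$ ranges over the couplings of the individual output laws. The bracket in (2) is affine in $\mu$, and it is continuous and convex in $g$. By the minimax theorem,

$$\mathrm{OPT}_{\rm mod}(\alpha)=\min_{g\in\mathcal G}\big[\langle g\rangle+\alpha\,\mathrm{alarm}(s_g)\big]\ge\min_s\big[\mathrm{miss}(s)+\alpha\,\mathrm{alarm}(s)\big].$$

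The reverse inequality holds because a maximum of a sum is at most the sum of the maxima. ∎

## B Proof of Theorem 1

**Upper bound.** Always alarming costs $\alpha$. For $w\in W_\psi$, let $s=(1-\sum_{i:R_i>\alpha}w_i)_+$. On $F$, the violated assumptions form a cut set, so their total weight is at least 1. Therefore

$$sF\le\sum_i w_i\mathbf 1\{A_i=0,\ R_i\le\alpha\},\qquad 1-s\le\sum_i w_i\mathbf 1\{R_i>\alpha\}.$$

Taking expectations bounds the cost by $\sum_iw_i\mathbb E\min(R_i,\alpha)$ in every world.

**Lower bound.** Put $\pi_i=\min(1,R_i/\alpha)$, which is a function of $M_i$. Let $h_i=\mathbb E\pi_i$ and $\tau=\min_{w\in W_\psi}\sum_iw_ih_i$. By duality, there are weights $x_S\ge0$ on the cut sets with total $\tau$ and $\sum_{S\ni i}x_S\le h_i$.

Scale these weights to total $\min(1,\tau)$ and give the remaining probability to $\emptyset$. This defines a random set. Enlarge it at random to a set $D$ with $\Pr(i\in D)=h_i$ for all $i$. By monotonicity, $D$ is a cut set with probability at least $\min(1,\tau)$.

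Given $D$, draw each $M_i$ from its prescribed law, reweighted by $\pi_i/h_i$ if $i\in D$ and by $(1-\pi_i)/(1-h_i)$ otherwise. Then $M_i$ has its prescribed law, and $\Pr(i\in D\mid M_i)=\pi_i$.

Let all assumptions outside $D$ hold. Toss one independent coin with heads probability $\alpha$. On heads, violate every assumption in $D$. On tails, violate each $i\in D$ with probability $(R_i-\alpha)_+/(1-\alpha)$. Then

$$\Pr(A_i=0\mid M_i)=\pi_i\max(\alpha,R_i)=R_i,$$

so this world belongs to $\mathcal W_{\rm mod}$.

Whenever $D$ is a cut set, $\Pr(F\mid D,M)\ge\alpha$. Passing and alarming then both have conditional cost at least $\alpha$. Hence every test costs at least $\alpha\min(1,\tau)$, which is the stated value. ∎

## C Proof of Lemma 2

Fix $(s,c,d)$ on the menu. Let $j'$ be the least $j\ge0$ with $c_j\ge c$, and put $j^*=\min(j',h)$. Then

$$u_{j^*}\ge1-d,\qquad \mathbb E_U\sum_{j\le j^*}c_j\le ec. \tag{3}$$

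The first inequality follows from the definition of $u$. The second is trivial for $c=0$. Otherwise $c\ge\eta$, so $\ln(c_{j'}/c)$ is uniform on $[0,1)$ and $\mathbb Ec_{j'}=(e-1)c$. The geometric sum is at most $c_{j'}e/(e-1)$, which gives (3). This is the online bidding estimate [7].

In what follows we condition on $U$. Since $R$ is a function of $(U,L)$, conservatism follows once $P(F\mid L=j)\le\beta_j$ for each rung. For rung 0, this holds because $c_0=0$.

**Thinned ladder.** By (1), $P(F,L=j)\le c_j$, while $P(L=j)=\Delta_j$. This proves conservatism. Also,

$$\mathbb E\min(R,\alpha)\le\sum_j\min(c_j,\alpha\Delta_j)\le\sum_{j\le j^*}c_j+\alpha(1-u_{j^*}).$$

Averaging over $U$ and using (3) gives the bound.

**Padded ladder.** For $j\ge1$, put $x_j=u_{j-1}/u_j$. By (1) and the independence of $J$,

$$P(F,L=j)\le\Pr(J\le j)\,P(Q_j\cap F)\le u_j^\gamma c_j,$$

$$P(L=j)\ge\Pr(J=j)\,P(Q_j)\ge u_j^{1+\gamma}(1-x_j^\gamma).$$

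The ratio of these bounds is $\beta_j$, which proves conservatism.

Next we show that $\beta_j$ is nondecreasing. For $0<q\le p$, define

$$G(p,q)=p\big(1-(1-q/p)^\gamma\big)=\gamma\int_0^q(1-t/p)^{\gamma-1}\,dt.$$

Since $\gamma\ge1$, this is nondecreasing in both arguments. We have $1/\beta_j=G(u_j/c_j,\Delta_j/c_j)$. The sequence $u_j/c_j$ is nonincreasing because $u$ is concave and $u(0)\ge0$. The sequence

$$\frac{\Delta_j}{c_j}=\frac{u_j-u_{j-1}}{c_j-c_{j-1}}\Big(1-\frac{c_{j-1}}{c_j}\Big)$$

is also nonincreasing: the first factor is a chord slope of $u$, and the second is 1 for $j=1$ and $1-1/e$ afterwards. Thus $\beta_j$ is nondecreasing.

If $J\le j$ and $Q_j$ occurs, then $L\le j$. Hence $P(L\le j)\ge u_j^{1+\gamma}$. By stochastic domination,

$$\mathbb E_P\min(R,\alpha)\le\sum_{j\ge1}\big(u_j^{1+\gamma}-u_{j-1}^{1+\gamma}\big)\min(\beta_j,\alpha).$$

The terms with $j>j^*$ total at most $\alpha(1-u_{j^*}^{1+\gamma})\le(1+\gamma)\alpha d$. Each remaining term is at most

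$$c_j\,u_j^\gamma\,\frac{1-x_j^{1+\gamma}}{1-x_j^\gamma}\le(1+1/\gamma)\,c_j,$$

where we used $\int_x^1t^\gamma dt\le\int_x^1t^{\gamma-1}dt$. Averaging over $U$ and using (3) completes the proof. ∎

## D Proof of Theorem 4

For a charge $g$, define the observable quantity

$$\bar g(m)=\sum_i\big[m_ig_i(1,m_i)+(1-m_i)g_i(0,m_i)\big].$$

For calibrated monitors with joint law $\mu$, we have $\langle g\rangle=\mathbb E_\mu\bar g$. Let $\mathcal N\subset\mathcal G$ consist of the charges whose components take values in the multiples of $1/(nk)$.

A *policy* $\pi$ specifies report probabilities $\sigma_\rho(m)$ for $\rho\in\Lambda$, summing to 1 for each $m$. For each $\rho<1$, it also specifies a charge $g^\rho$ covering $\sigma_\rho$, subject to $\sum_\rho g_i^\rho\le\ell$ pointwise for every $i$. The policies form a polytope.

For $I\subseteq\Lambda\setminus\{1\}$, $\alpha\in\Lambda$, and $g\in\mathcal N$, define the payoffs

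$$v_I(\pi,m)=\sum_{\rho\in I}\big[\bar g^\rho(m)-\rho\,\sigma_\rho(m)\big],$$

$$v_{\alpha,g}(\pi,m)=\sum_\rho\sigma_\rho(m)\min(\rho,\alpha)-e\,\bar g(m)-\alpha(1-s_g(m))-\frac4k.$$

They are affine in $\pi$ and bounded in absolute value by $V=n(\ell+6)$. Their number is at most $Z=2^k+k(nk+1)^{2nK}$. Set $B_0=\lceil2k^2V^2\ln Z\rceil$.

**Step 1: for every $\mu$, some policy makes all expected payoffs nonpositive.** Take calibrated monitors with joint law $\mu$. Put on the menu the constant tests and, for each $g\in\mathcal N$, the rated test

$$\big(s_g,\ \max\{\langle g\rangle,1/k\},\ \mathbb E_\mu(1-s_g)\big).$$

Each menu test is covered by a charge in $\mathcal G$ whose mean is at most its miss rating. For the constant tests, use the constant charges 0 and 1. By mixing, each rung test $s_j$ is covered by some $g^{(j)}\in\mathcal G$ with $\langle g^{(j)}\rangle\le c_j$. Here $s_0=0$, and $h\le\ell$ because $\eta\ge1/k$.

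Run the thinned ladder and round its report on rung $j\ge1$ up to $\rho_j\in\Lambda$. Let $\sigma_\rho$ be the resulting report probabilities, and put $g^\rho=\mathbb E_U\sum_{j:\rho_j=\rho}g^{(j)}$. This is a policy.

If $\rho_j<1$, then $\langle g^{(j)}\rangle\le c_j\le\rho_j\Delta_j$. Hence $\mathbb E_\mu v_I\le0$. Lemma 2 gives $\mathbb E_\mu v_{\alpha,g}\le0$, since the floor on the ratings and the rounding add at most $(e+1)/k\le4/k$.

**Step 2: the composer.** Let $\lambda$ be a probability vector on the payoffs. By Step 1 and the minimax theorem, there is a policy $\pi(\lambda)$ with

$$\sum_x\lambda_xv_x(\pi(\lambda),m)\le0\qquad\text{for every }m\in\mathcal M.$$

Let $v_x^b$ be the average of payoff $x$ over epoch $b$. It can be computed without labels. Throughout epoch $b$, the composer uses $\pi(\lambda^b)$, where

$$\lambda^b_x\propto\exp\Big(\theta\sum_{b'<b}v_x^{b'}\Big),\qquad\theta=\frac1{kV^2}.$$

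Then $\sum_x\lambda_x^bv_x^b\le0$. By Hoeffding's lemma, the sum of the unnormalized weights grows by a factor of at most $\exp(\theta^2V^2/2)$ per epoch. Hence, on every run and for every $x$,

$$\frac1B\sum_bv_x^b\le\frac{\ln Z}{\theta B}+\frac{\theta V^2}2\le\frac1k. \tag{4}$$

**Step 3: concentration.** Consider the variables $\mathbf 1\{R_t\in I\}(F_t-R_t)$ for each $I$, and $\min(R_t,\alpha)$ for each $\alpha\in\Lambda$. Given the past and $(a_t,m_t)$, each lies in an interval of length 1. By the Azuma–Hoeffding inequality, each time average exceeds the average of its conditional means by at most $1/k$. The total failure probability is at most $Ze^{-2T/k^2}\le e^{-T/k^2}$. We work outside this exceptional event.

**Step 4: overconfidence.** Fix $I$ and an epoch, and put $g=\sum_{\rho\in I}g^\rho$ for that epoch's policy. Covering gives $F_t\sum_{\rho\in I}\sigma_\rho(m_t)\le g(a_t,m_t)$. Summing within the epoch,

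$$\sum_t\big[g(a_t,m_t)-\bar g(m_t)\big]=\sum_{i,v}\big[g_i(1,v)-g_i(0,v)\big]\sum_{t:\,m_{t,i}=v}(a_{t,i}-v).$$

Each coefficient on the right has absolute value at most $\ell$. Summing over epochs and using (4) and Step 3, we obtain

$$\frac1T\sum_t\mathbf 1\{R_t\in I\}(F_t-R_t)\le\ell\sum_i\varepsilon_i+\frac2k.$$

The maximum of the left side over $I$ is OE, because the report $\rho=1$ contributes nothing to OE.

**Step 5: cost.** Fix $\alpha\in(0,1]$ and let $g$ attain (2) for $\hat\mu$. Round $\alpha$ up to $\alpha'\in\Lambda$ and $g$ up to $g'\in\mathcal N$. Then $s_{g'}\ge s_g$ and $\langle g'\rangle\le\langle g\rangle+1/k$. By (4) and Step 3,

$$\frac1T\sum_t\min(R_t,\alpha)\le e\langle g'\rangle+\alpha'\,\mathbb E_{\hat\mu}(1-s_{g'})+\frac6k\le e\,\mathrm{OPT}_{\hat\mu}(\alpha)+\frac{7+e}k.$$

Since $7+e<10$, the theorem follows. ∎

## E Proof of Theorem 6

**A rectangle inequality.** For $t>0$ and finite unions of bounded intervals $X,Y\subset(0,\infty)$, we claim that

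$$\Omega_t(X,Y):=\iint_{X\times Y}\frac{\mathbf 1\{\max(x,y)\ge t\}}{\max(x,y)^2}\,dx\,dy\le\frac{|X|+|Y|}{et}. \tag{5}$$

The integrand is symmetric, and $\mathbf 1_{X\times Y}+\mathbf 1_{Y\times X}\le\mathbf 1_{(X\cup Y)^2}+\mathbf 1_{(X\cap Y)^2}$. It therefore suffices to treat $X=Y$.

Put $a=|X\cap(0,t)|\in[0,t]$ and $b=|X|-a$. Substituting $v=|X\cap[t,y)|\le y-t$ gives

$$\Omega_t(X,X)=2\int_{X\cap[t,\infty)}\frac{|X\cap(0,y)|}{y^2}\,dy\le2\int_0^b\frac{a+v}{(t+v)^2}\,dv.$$

We need the last integral to be at most $(a+b)/(et)$. Both sides are affine in $a$, so we check the endpoints. For $a=t$, the inequality is $\ln(1+b/t)\le(1+b/t)/e$. For $a=0$, it follows from $v/(t+v)^2\le1/(4t)$. This proves (5).

For $i,j\in[N]$, let $\omega_{ij}$ be the integral of $\max(x,y)^{-2}$ over $[i,i+1]\times[j,j+1]$. For a nonnegative $N\times N$ matrix $s$, put

$$\|s\|=\sum_i\max_js_{ij}+\sum_j\max_is_{ij}.$$

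Apply (5) to the rows and columns that contain an entry above a given level, and integrate over the level. For $t\in[N]$, this gives

$$\sum_{\max(i,j)\ge t}\omega_{ij}s_{ij}\le\frac{\|s\|}{et}. \tag{6}$$

**The monitors.** Fix $N$. All $o(1)$ terms refer to $q\to0$. The two monitors are in state $(i,j)\in[N]^2$ with probability $q^{\max(i,j)}$, and otherwise in state $(0,0)$. Each monitor is thus in state $i\ge1$ with probability

$$p_i=iq^i+\sum_{j>i}q^j\le Nq^i.$$

Put $\delta=q^{N+1}$. A monitor outputs $1-\delta/p_i$ in state $i\ge1$ and outputs 1 in state 0. For small $q$ these outputs are distinct. This defines $\mu$, and we take calibrated profiles.

For $t\in[N]$, let $\alpha_t=\delta q^{-t-1/2}<1$. By Theorem 1,

$$\mathrm{OPT}_\mu(\alpha_t)\le\mathrm{OPT}_{\rm mod}(\alpha_t)\le2\sum_i\min(\delta,\alpha_tp_i)\le2\delta\big(t+N^2\sqrt q\big).$$

Suppose that $C$ is conservative with price at most $\kappa$ on either knowledge set. In both cases, it is conservative on $\mathcal W_\mu$ and

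$$\mathbb E_\mu\min(R,\alpha_t)\le2\kappa\delta\,(t+o(1)). \tag{7}$$

**Consequence of conservatism.** Let $\lambda$ be the law of $R$ under $\mu$. Let $s_{ij}(\rho)$ be the density, with respect to $\lambda$, of the law of $R$ in state $(i,j)$.

Choose one state in each row of $[N]^2$ and violate $A_1$ on a part of it of probability $\delta$. Do the same for the columns and $A_2$. These parts can be made disjoint because $2\delta\le q^N$. Let the assumptions hold elsewhere. The resulting world belongs to $\mathcal W_\mu$, and in it $P(F\mid R=\rho)$ equals $\delta$ times the sum of the $2N$ chosen entries of $s(\rho)$.

There are finitely many choices, so $\delta\|s(\rho)\|\le\rho$ for $\lambda$-almost every $\rho$. By (7),

$$S_t:=\int_{[0,\alpha_t]}\|s(\rho)\|\,d\lambda(\rho)\le2\kappa(t+o(1)).$$

**Consequence of low cost.** A state with $\max(i,j)=t$ contributes at least $\delta q^{-1/2}\Pr(R>\alpha_t\mid i,j)$ to the left side of (7). Hence $\Pr(R\le\alpha_{\max(i,j)}\mid i,j)=1-o(1)$.

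Weight these probabilities by $\omega_{ij}$. Split the reports into $[0,\alpha_1]$ and the intervals $(\alpha_{t-1},\alpha_t]$, and apply (6) on each piece. With $S_0=0$,

$$\sum_{i,j}\omega_{ij}-o(1)\le\sum_{t=1}^N\frac{S_t-S_{t-1}}{et}=\frac1e\Big(\frac{S_N}N+\sum_{t<N}\frac{S_t}{t(t+1)}\Big)\le\frac{2\kappa}e\sum_{t=1}^N\frac1t+o(1).$$

On the other hand,

$$\sum_{i,j}\omega_{ij}=2\int_1^{N+1}\frac{y-1}{y^2}\,dy\ge2(\ln N-1).$$

For $\kappa<e$, these bounds contradict each other when $N$ is large and then $q$ is small. Fix such $N$ and $q$.

**The online case.** Suppose that Theorem 4 held with $\kappa$ in place of $e$. Run its composer on independent draws from a world of $\mathcal W_\mu$. Since it sees no labels, the law of $R_t$ given $(a_t,m_t)$ depends only on $m_t$ and is the same in all these worlds. Averaging over $t$ gives a composition function.

Fix $\xi>0$, and take first $k$ and then the epoch length large. By (2), $\mathrm{OPT}_\mu$ with calibrated profiles is concave in $\mu$, so $\mathbb E\,\mathrm{OPT}_{\hat\mu}\le\mathrm{OPT}_\mu$. The averaged function therefore satisfies

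$$\mathbb E_P[f(R)(F-R)]\le\xi,\qquad\mathbb E_P\min(R,\alpha)\le\kappa\,\mathrm{OPT}_\mu(\alpha)+\xi$$

for all $P\in\mathcal W_\mu$, all $\alpha$, and all continuous $f:[0,1]\to[0,1]$.

Let $\xi\to0$ along a subsequence on which the report law converges weakly for each of the finitely many inputs. The limit is conservative on $\mathcal W_\mu$ with price at most $\kappa$, a contradiction. ∎

## F Proof of Theorem 7

**Part 1.** Fix $m\ne(1,\dots,1)$, say with $m_1<1$. Let $M_1=m_1$ always, and let $A_1$ hold with probability $m_1$. When $A_1$ holds, let every other monitor output 0 and its assumption fail. When $A_1$ fails, let each monitor $i\ge2$ output $m_i$, and let $A_i$ hold with probability $m_i$.

All monitors are calibrated, the input $m$ has positive probability, and the conjunction never holds. Conservatism forces the output 0 at $m$.

**Part 2.** Put $z=1/n^2$ and $p=1/(2n^2)$. Each monitor raises a flag, meaning that it outputs $1-z$, with probability $p$. Otherwise it outputs 1. By Theorem 1,

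$$\mathrm{OPT}_{\rm mod}(\alpha)=np\min(z,\alpha).$$

Let $\rho(S)$ be the risk reported when the set of flags is $S$. If $\rho(\emptyset)>0$, take $\alpha=\min(\rho(\emptyset),z)$. The certified cost is at least $\alpha(1-np)\ge\alpha/2$, while the optimum is $\alpha/(2n)$. The price is then at least $n$. We may therefore assume $\rho(\emptyset)=0$.

Consider the following world. With probability $p(1-z)$, all flags are raised and all assumptions hold. For each $i$, with probability $pz$, only flag $i$ is raised and only $A_i$ fails. Otherwise there is no flag and no violation.

Conservatism gives $\rho(\{i\})>0$ for each $i$. If $\rho(\{i\})\ne\rho([n])$ for some $i$, then the report $\rho(\{i\})$ occurs only with violations, so it equals 1. Otherwise all $\rho(\{i\})$ equal $\rho([n])$, and this common value is at least

$$\frac{nz}{1-z+nz}\ge\frac1{n+1}.$$

In both cases, $\sum_i\rho(\{i\})\ge n/(n+1)$.

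Now take a world in which the flags are disjoint events. There $\mathbb ER\ge pn/(n+1)$, whereas $\mathrm{OPT}_{\rm mod}(1)=p/n$. The price is at least $n^2/(n+1)>n-1$. ∎
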